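# Lower bounds for the coarse problem of an adaptive BDDC algorithm for high-contrast mortar discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive BDDC algorithm of Peng, Shu and Wang solves two-dimensional mortar systems that have no constraints at subdomain vertices. Its condition number is independent of the contrast of the coefficient when the coarse problem is solved exactly. The cost of replacing this exact solve is analyzed here. The setting is a checkerboard of $N$ square subdomains, with elements of any fixed degree and fixed uniform local meshes of at least seven intervals per side. The meshes may match. Every solvable $m\times m$ linear system with small integer matrix entries is encoded by a two-valued coefficient with $N=O(m^2)$, and three worst-case bounds are derived.

First, an inexact coarse solver of cost $N^{\tau+o(1)}$ at polynomial contrast would solve dense, polynomially conditioned systems in $m^{2\tau+o(1)}$ operations. Second, at polynomial contrast, any spectral approximation of the response of a patch to $m$ boundary loads needs $\Omega(m^2)$ bits. Third, if the contrast is large enough in terms of $N$, every triangular preconditioner of the coarse matrix with a prescribed condition number has $\Omega(\sqrt N)$ columns with $\Omega(\sqrt N)$ nonzeros, in any ordering.

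## 1. Introduction

Mortar methods [2, 3] couple independent subdomain discretizations through Lagrange multipliers. Balancing domain decomposition by constraints (BDDC) goes back to Dohrmann [4] and was adapted to mortar discretizations in [5]. For coefficients that vary strongly inside subdomains, its primal constraints are selected by local eigenvalue problems [6, 7, 8]. Peng, Shu and Wang [1] applied this selection to the Schur complement system for the multipliers. Their discretization imposes no continuity at subdomain vertices, which makes the algorithm particularly simple. They bounded its condition number by $2C_F^2\Theta$, where $\Theta$ is the tolerance and $C_F$ is the largest number of interfaces of a subdomain.

That bound assumes an exact coarse solve. With $N$ subdomains of fixed size, nested dissection spends $O(N^{3/2})$ operations on this solve, while everything else costs $O(N)$ per iteration. The natural improvement is an inexact or multilevel coarse solver, as in [9, 10]. One might expect nearly linear cost at any contrast, since conforming discretizations of the same equation reduce to graph Laplacians [11, 12]. However, mortar systems turn out to be much more general than Laplacians.

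In this paper we show that one conducting channel, which enters and leaves a subdomain at slightly different abscissae, acts as an ideal transformer. It forces the horizontal current through the subdomain to be a fixed multiple of the vertical current. The effect comes from the unconstrained vertex values. It occurs even on matching grids, where vertex constraints would give the conforming method. Such subdomains can be wired together to encode a dense linear system (Theorem 4.1). For the checkerboard discretizations of Section 2, this has three consequences.

1. A coarse solver that improves the exponent of nested dissection with fast matrix multiplication, at polynomial contrast, would solve dense, polynomially conditioned systems faster than matrix multiplication (Theorem 5.1). Whether such dense solvers exist is open, even for random sign matrices [13, Problem 2.8].
2. At polynomial contrast, the response matrix of a patch of subdomains can require quadratically many bits, even for a crude spectral approximation (Theorem 5.2).
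3. For one coefficient pattern and sufficiently large contrast, every incomplete factorization of the coarse matrix with a prescribed condition number has operation count $\Omega(N^{3/2})$. This holds for all scalings, orderings and interface bases (Theorem 6.1).

The first statement is a reduction. The other two are unconditional.

The closest earlier work is that of Kyng and Zhang [14], who reduced general linear systems to truss, two-commodity and total variation systems; see also [15]. The idea of reducing through small gadgets is taken from there. Their hard trusses are vector-valued and nonplanar (see [16]), whereas our equation is scalar, the meshes are uniform, and only the coefficient and load vary. George [17] and Hoffman, Martin and Rose [18] proved the $N^{3/2}$ bound for exact elimination on grids, which does not apply to preconditioners. We also borrow the three-gate crossing of planar circuits [19] and an expander closure argument from proof complexity [20].

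Throughout, $|x|_0$ is the number of nonzero entries of $x$, and $S(\mu)=\mu^TS\mu$ for a symmetric matrix $S$. Unless stated otherwise, the positive constants $c,C$ depend only on the degree and the local meshes.

Section 2 recalls the discretization and the algorithm. The transformer is analyzed in Section 3 and the encoding is built in Section 4. Sections 5 and 6 contain the lower bounds, and Section 7 concludes.

## 2. Model problem and Schur complement system

Let $\Omega=(0,1)^2$. As in the experiments of [1], we seek $u\in H^1_0(\Omega)$ with
$$\int_\Omega(\rho\nabla u\cdot\nabla v+uv)\,dx=\int_\Omega fv\,dx\qquad\forall v\in H_0^1(\Omega).$$
Divide $\Omega$ into $N$ equal squares $\Omega_i$ at positions $(k,l)$, $1\le k,l\le\sqrt N$. A square is *black* if $k+l$ is even and *white* otherwise. It is *floating* if it does not touch $\partial\Omega$.

Fix $s\ge1$ and $n'\ge n\ge7$. Black squares carry an $n\times n$ grid and white squares an $n'\times n'$ grid, cut into triangles by parallel diagonals. Let $X_i$ be the $\mathcal P_s$ Lagrange space on $\Omega_i$ with zero values on $\partial\Omega$. On each triangle, $\rho$ equals $1$ (a *low* triangle) or $\eta>1$ (a *high* triangle).

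The black side of each interface $F$ is the nonmortar side. The standard multiplier space $M(F)$ consists of the continuous piecewise polynomials of degree at most $s$ on its mesh, with degree at most $s-1$ on the two end intervals. We mark the black and white sides by $\bullet$ and $\circ$, and set
$$\mu^TBv=\sum_F\int_F\mu_F(v^\bullet-v^\circ),\qquad J_F(\mu)=\int_F\mu_F .$$
This differs from [1] only in the signs of the multipliers. We call $J_F$ the *current* through $F$, and write $J=(J_F)_F$. With the block diagonal stiffness matrix $K=\operatorname{diag}(K_i)$, the multiplier solves
$$S\lambda=BK^{-1}f,\qquad S=BK^{-1}B^T. \tag{2.1}$$
The matrix $S$ is assembled from the local matrices $S_i=B_iK_i^{-1}B_i^T$. As in [1], we assume that these are positive definite, that is, that each $B_i^T$ is injective. By Lemma 3.1 below this always holds on black squares, and it holds on white squares whenever $n$ divides $n'$.

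Let $S_F^\nu$ and $\bar S_F^\nu$, $\nu\in\{\bullet,\circ\}$, be the diagonal block and the Schur complement on $F$ of the two adjacent matrices $S_i$. Given scaling matrices with $D^\bullet_F+D^\circ_F=I$, the algorithm of [1] solves
$$\big((D_F^\circ)^TS_F^\bullet D_F^\circ+(D_F^\bullet)^TS_F^\circ D_F^\bullet\big)v=\Lambda\,(\bar S_F^\bullet:\bar S_F^\circ)\,v, \tag{2.2}$$
where $X:Y=(X^{-1}+Y^{-1})^{-1}$. Let $\Delta_F$ be the span of the eigenvectors with $\Lambda\le\Theta$, where $\Theta\ge1$. The *primal unknowns* on $F$ are a basis of the linear functionals that vanish on $\Delta_F$.

The partially coupled space $\tilde W$ consists of the families of pairs $w_F=(w_F^\bullet,w_F^\circ)\in M(F)^2$ with $w_F^\bullet-w_F^\circ\in\Delta_F$. Each $w\in\tilde W$ has a vector $y(w)$ of primal values and an energy $\tilde S(w)=\sum_iS_i(w_i)$, where $w_i$ collects the copies belonging to $\Omega_i$. The coarse matrix, called $F_{\Pi\Pi}$ in [1], is given by
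$$S_\Pi(y)=\min\{\tilde S(w):\ w\in\tilde W,\ y(w)=y\}. \tag{2.3}$$
By [1, Sections 4 and 5], with $C_F=4$, the preconditioner satisfies
$$M^{-1}_{BDDC}=M_\Delta+R_0^TS_\Pi^{-1}R_0,\qquad \kappa(M_{BDDC}^{-1}S)\le32\,\Theta, \tag{2.4}$$
where $M_\Delta\ge0$ and $R_0$ are assembled from subdomain contributions.

To define norms, scale each subdomain to the unit square, and scale multipliers so that $\int\mu v$ is preserved. Let $|\cdot|$ denote the Euclidean norm of nodal values, and also its dual norm. Put
$$Z_i=\{v\in X_i:\ \nabla v=0\text{ on every high triangle}\},\qquad Z=\prod_iZ_i .$$
For a functional $r$, let $|r|_Z$ be the norm of its restriction to $Z$.

**Lemma 2.1.** *Globally, and on each subdomain separately,*
$$c\,(|r|_Z^2+\eta^{-1}|r|^2)\le r^TK^{-1}r\le C\,(N|r|_Z^2+\eta^{-1}|r|^2).$$

*Proof.* Split $v=z+z'$ orthogonally with $z\in Z$. There are finitely many local patterns, so the Dirichlet integral over the high triangles is uniformly equivalent to $|z'|^2$. The mass term is at least $cN^{-1}|v|^2$. Hence
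$$c\,(N^{-1}|z|^2+\eta|z'|^2)\le v^TKv\le C\,(|z|^2+\eta|z'|^2).$$
Passing to dual norms gives the claim. ∎

Thus the multipliers of small energy are close to those for which $B^T\mu$ vanishes on $Z$. We compute the latter in the next section.

## 3. Some auxiliary multipliers and coefficient patterns

Identify an interface with $[0,n]$, and let $\varphi_0,\dots,\varphi_n$ be the piecewise linear hat functions. A *bubble* is a polynomial of degree at most $s$ on one mesh interval that vanishes at its ends, extended by zero. Let $M^0\subset M(F)$ consist of the multipliers orthogonal to all bubbles. Put $\pi_k(\mu)=\int\mu\varphi_k$, so that $J_F=\sum_k\pi_k$.

**Lemma 3.1.** *The map $(\pi_1,\dots,\pi_{n-1}):M^0\to\mathbb R^{n-1}$ is bijective. Let $\mu^{(k)}$ be the preimage of the $k$-th unit vector, and put $\xi=\pi_0(\mu^{(3)})$ and $\xi'=\pi_n(\mu^{(3)})$. Then $0<|\xi|\le1/12$ and $|\xi'|\le|\xi|/3$.*

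*Proof.* Let $L_k$ be the Legendre polynomials and $\sigma=(-1)^{s+1}$. Integration by parts shows that the polynomials of degree at most $s$ on $[-1,1]$ orthogonal to the bubbles are spanned by $L_s'$ and $L_{s+1}'$. Since $L_k'(1)=k(k+1)/2$, the one with end values $p_\pm$ is
$$\frac{p_++\sigma p_-}{s(s+1)}L_s'+\frac{p_+-\sigma p_-}{(s+1)(s+2)}L_{s+1}' .$$
It has degree at most $s-1$ exactly when $p_-=\sigma p_+$. Hence $\mu(1),\dots,\mu(n-1)$ are coordinates on $M^0$.

Put $c_s=s(s+1)(s+2)$. From $\int_{-1}^1L_k'(x)\frac{1+x}2dx=1$ we obtain
$$c_s\pi_0=\sigma(s+2)\mu(1),\qquad c_s\pi_n=\sigma(s+2)\mu(n-1),\qquad c_s(\pi_k)_{k=1}^{n-1}=\mathsf T(\mu(k))_{k=1}^{n-1}. \tag{3.1}$$
Here $\mathsf T$ is tridiagonal, with off-diagonal entries $\sigma$ and diagonal $(2s+3,2s+2,\dots,2s+2,2s+3)$. It is strictly diagonally dominant, which proves bijectivity.

Let $z=\mathsf T^{-1}e_1$. The symmetries of $\mathsf T$ give $\xi=\sigma(s+2)z_3$ and $\xi'=\sigma(s+2)z_{n-3}$. Rows $n-1,\dots,2$ of $\mathsf Tz=e_1$, taken in this order, show that $z_{n-1}\ne0$ and $|z_{k-1}|\ge(2s+1)|z_k|$. The first row gives $(2s+2)|z_1|\le1$. Therefore
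$$0<|\xi|\le\frac{s+2}{(2s+2)(2s+1)^2}\le\frac1{12},$$
and $|\xi'|\le|\xi|/3$ because $n-3\ge4$. ∎

It follows that
$$\gamma=\frac{\xi-\xi'}{1+\xi+\xi'}\quad\text{satisfies}\quad0<|\gamma|\le\frac18 .$$

**Example 3.1.** For $s=1$ and $n=7$ one finds $z=(989,-265,71,-19,5,-1)/4680$ and $\gamma=45/806$.

From now on every white square is entirely high. We use four types of black squares, each identified with $[0,n]^2$. Only the first type may touch $\partial\Omega$.

- **Type I (insulator).** All triangles are low.
- **Type C (conductor).** All triangles are high.
- **Type G⁺ (gate).** The three bars
$$[0,1]\times[1,n-1],\qquad[2,n-2]\times[1,n-1],\qquad[n-1,n]\times[1,n-1]$$
are high. So are the triangle that meets the boundary only at $(3,0)$ and the triangle that meets it only at $(n-3,n)$. Both are attached to the middle bar. All other triangles are low.
- **Type G⁻.** The same pattern is used, with contact points $(n-3,0)$ and $(3,n)$.

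Number the bottom, right, top and left sides $1,2,3,4$.

**Lemma 3.2.** *For a black square $\Omega_i$ of one of these types there are subspaces $M_F^*\subset M(F)$ with the following property. The functional $B_i^T\mu$ vanishes on $Z_i$ if and only if $\mu_F\in M_F^*$ on all four sides and*
$$\begin{aligned}
&\mathrm I:&&J_1=J_2=J_3=J_4=0,\\
&\mathrm C:&&J_1+J_2+J_3+J_4=0,\\
&\mathrm G^\pm:&&J_3=-J_1,\qquad J_2=-J_4=\pm\gamma J_1 .
\end{aligned}\tag{3.2}$$
*For type I, $M_F^*=\{0\}$. For the other types, $J_F$ does not vanish identically on $M_F^*$.*

*Proof.* For type I we have $Z_i=X_i$, and Lemma 3.1 gives $\mu=0$. For type C, $Z_i$ consists of the constants, and we take $M_F^*=M(F)$.

For type G⁺, parametrize the sides from left to right and from bottom to top. The high set has three components. Hence the traces of $Z_i$ are spanned by:

- on sides 1 and 3, all bubbles, the hats at interior vertices other than the contact points, and the sum of the two contact hats;
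- on each of sides 2 and 4, the bubbles of the two end intervals and $\varphi_1+\dots+\varphi_{n-1}$;
- the four corner hats, each of which lives on two sides.

Orthogonality to the first group means that $\mu_1=t\mu^{(3)}$ and $\mu_3=-t\mu^{(n-3)}$ for some $t$. Let $M^1\subset M(F)$ be the space orthogonal to the second group. By reflection, $(\pi_0,\pi_n)(\mu^{(n-3)})=(\xi',\xi)$. The remaining conditions are therefore
$$\mu_2,\mu_4\in M^1,\qquad(\pi_0,\pi_n)(\mu_2)=t(-\xi',\xi),\qquad(\pi_0,\pi_n)(\mu_4)=t(-\xi,\xi').$$
They can be met for every $t$. Indeed, (3.1) provides an element of $M^0$ with any prescribed $\pi_0$ and $\pi_n$. Subtracting a multiple of $\varphi_3$ puts it in $M^1$ and does not change these two values.

On $M^1$ the current is $\pi_0+\pi_n$. Thus
$$J_1=-J_3=(1+\xi+\xi')t,\qquad J_2=-J_4=(\xi-\xi')t .$$
Let $M_F^*$ consist of the multipliers on $F$ that satisfy the conditions above for some $t$. On each side the current determines $t$, and (3.2) says that the four values of $t$ agree. For type G⁻, exchange $\xi$ and $\xi'$. ∎

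## 4. Realization of dense linear systems

A *picture* is a $q\times q$ array of cells, each labeled I, C, G⁺ or G⁻. For $\sqrt N\ge2q+3$ it defines a coefficient: the black square at position $(2i+1,2j+1)$ receives the type of cell $(i,j)$, and all other black squares are insulators.

Each side of a cell is then an interface. Each edge of the array corresponds to a floating white square. The neighbors of this square are the one or two cells at that edge, together with insulators.

For a function $\psi$ on the vertices of the array, let $(d\psi)_F$ be its increment along the cell side $F$, traversed counterclockwise around the cell. On all other interfaces put $(d\psi)_F=0$. We call $\psi$ *compatible* if $d\psi$ satisfies (3.2). Let $\psi_1,\dots,\psi_4$ be the corner values of a cell, counterclockwise from the lower left. Then a C cell imposes nothing, an I cell makes the four values equal, and a gate imposes
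$$\psi_4-\psi_1=\psi_3-\psi_2=\pm\gamma(\psi_2-\psi_1). \tag{4.1}$$

Let $g$ be a function on the boundary vertices. We define a load $f_g$ that is constant on the white square of each boundary edge, with integral equal to minus the counterclockwise increment of $g$ along that edge. Elsewhere $f_g=0$.

**Lemma 4.1.** *(i) Let $\psi$ be compatible with boundary values $g$. Every $\mu$ with $\mu_F\in M_F^*$ and $J(\mu)=d\psi$ satisfies $|f_g-B^T\mu|_Z=0$. There is such a $\mu$ with $|\mu|\le Cq\|\psi\|_\infty$.*

*(ii) Suppose $|f_g-B^T\mu|_Z\le\epsilon$. Then $O(q^2)$ additions of currents produce a function $\psi$ for which the cell relations, the boundary condition $\psi=g$ and the equation $d\psi=J(\mu)$ hold with entrywise errors at most $Cq^2\epsilon$.*

*Proof.* (i) On black squares use Lemma 3.2. On a floating white square, $Z_i$ consists of the constants, and the condition is $\int_{\Omega_i}f_g+\sum_FJ_F=0$. This holds for $J=d\psi$. On the other white squares $Z_i=\{0\}$. For the norm bound, take on each interface a multiple of a fixed element of $M_F^*$.

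(ii) By Lemma 3.2 and finite dimensionality, (3.2) holds up to $C\epsilon$. Testing with constants on white squares gives two further facts, also up to $C\epsilon$. The two currents at an interior edge are opposite, and the current at a boundary edge is the increment of $g$.

Set $\psi=g$ on the left boundary. Sum the suitably oriented currents along the horizontal grid lines, using one interface per edge. Then $d\psi-J$ is $O(\epsilon)$ on horizontal sides and on the left boundary. The currents around a cell add up to $O(\epsilon)$, so on vertical sides the error grows by $O(\epsilon)$ per cell and is $O(q\epsilon)$. Summing along the boundary gives $\psi-g=O(q^2\epsilon)$ there. ∎

Let $\Psi$ be the space of compatible functions that vanish on the boundary, and let $\mathcal J=d\Psi$. Taking $g=0$ and $\epsilon=0$ gives
$$|B^T\mu|_Z=0\iff J(\mu)\in\mathcal J\ \text{ and }\ \mu_F\in M_F^*\text{ for all }F. \tag{4.2}$$

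A *wire* is a set of I cells connected through common vertices. A compatible function is constant on a wire.

**Lemma 4.2.** *There is an absolute constant $q_0$ such that, for each integer $a$ with $|a|\le9$, there is a $q_0\times q_0$ picture, called a module, with the following properties.*

*Its outer ring consists of C cells and six isolated I cells, the ports, whose positions do not depend on $a$. Two ports are at the top, two are directly below them at the bottom, and one is on each vertical side, at equal heights.*

*Compatible functions can take any values $x,o$ at the top ports and $p$ at the left port. These values determine linearly the values at all corners of I cells and gates. The bottom ports carry $x,o$, and the right port carries*
$$p'=p+a(x-o).$$

*Proof.* Write $\langle u,v,w\rangle$ for the relation $w=(1-\gamma)u+\gamma v$. Since $\gamma\ne0,1$, any two of its variables determine the third. By (4.1), a G⁺ cell imposes $\langle\psi_1,\psi_2,\psi_4\rangle$ and determines $\psi_3$. A G⁻ cell imposes $\langle\psi_2,\psi_1,\psi_3\rangle$ and determines $\psi_4$. Both cyclic orders of the three variables are thus available.

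Consequently, any crossing-free diagram of such relations can be copied onto a sufficiently fine array. Variables become vertex-disjoint wires. Each relation becomes one gate, which its wires reach through three of its diagonal neighbors. All other cells are of type C.

Crossings can be removed. Let $u,v,u',v'$ be the four ends at a crossing, in cyclic order. Place a new variable $w$ at the center and impose
$$\langle u,v,w\rangle,\qquad\langle u',v,w\rangle,\qquad\langle u,v',w\rangle .$$
Each relation joins the center to two consecutive ends, so this diagram is planar. It determines $w$ and is otherwise equivalent to $u'=u$, $v'=v$.

Finally, the relations $\langle u,o,x\rangle$, $\langle o,v,p\rangle$, $\langle u,v,p'\rangle$ determine $u,v$ and are otherwise equivalent to $p'=p+(x-o)$. Chain $|a|$ copies, exchanging $p$ and $p'$ if $a<0$, and remove the crossings. There are finitely many values of $a$, so one size and one set of port positions serve for all. ∎

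Let $A$ be an $m\times m$ integer matrix with $|A_{ij}|\le9$. Its picture is the $m\times m$ array of the modules for the entries $A_{ij}$, surrounded by one more ring of cells. Thus $q=q_0m+2$. In this ring, the cells next to the $o$-ports and to the left and right ports are of type I, and all others are of type C.

For $b\in\mathbb R^m$, let $g$ equal $b_i$ at the two vertices where the wire of row $i$ meets the right boundary, and zero elsewhere. Write $f_b$ for the corresponding load.

Call a vertex *free* if it is interior and belongs only to C cells, and *marked* otherwise. In a compatible function with boundary values $g$, all $o$-wires carry zero, the $x$-wire of column $j$ carries one value $x_j$, and row $i$ accumulates the sum $\sum_jA_{ij}x_j$. Hence:

> Compatible functions with boundary values $g$ correspond bijectively to solutions of $Ax=b$, together with arbitrary values at the free vertices. (4.3)

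Take $\sqrt N=2q+3$, and define
$$\mathcal E_b(\mu)=(f_b-B^T\mu)^TK^{-1}(f_b-B^T\mu).$$
The solution $\lambda$ of (2.1) with load $f_b$ minimizes $\mathcal E_b$, and
$$\mathcal E_b(\mu)=\mathcal E_b(\lambda)+S(\mu-\lambda). \tag{4.4}$$

Given any $\mu$, construct $\psi$ by Lemma 4.1(ii), and read a vector $x(\mu)$ from the $x$-ports of the top row. By Lemma 2.1, the cell relations and boundary conditions hold up to $\epsilon'=Cm^2\mathcal E_b(\mu)^{1/2}$. The identities of Lemma 4.2 are linear consequences of boundedly many cell relations, so they hold up to $C\epsilon'$. Down a column, the values $x$ and $o$ therefore drift by at most $Cm\epsilon'$. Summing along a row gives
$$\|Ax(\mu)-b\|_\infty\le Cm^4\mathcal E_b(\mu)^{1/2}. \tag{4.5}$$

Conversely, suppose $Ax=b$. Then $|f_b|^2\le Cm^3\|x\|_\infty^2$, and (4.3) gives a compatible $\psi$ with $\|\psi\|_\infty\le Cm\|x\|_\infty$. Lemmas 4.1(i) and 2.1 yield
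$$\mathcal E_b(\lambda)\le Cm^4\eta^{-1}\|x\|_\infty^2,\qquad S(\lambda)\le\mathcal E_b(0)\le Cm^5\|x\|_\infty^2. \tag{4.6}$$

Combining (4.4), (4.5) and (4.6), we obtain the following theorem.

**Theorem 4.1.** *Let $A$ be an $m\times m$ integer matrix with $|A_{ij}|\le9$, and suppose $Ax=b$. The mortar problem constructed above has $N=O(m^2)$ subdomains and is written down from $A$ and $b$ in $O(N)$ operations. From any $\tilde\lambda$ with $S(\tilde\lambda-\lambda)\le\delta^2S(\lambda)$ one computes, in $O(N)$ operations, a vector $\tilde x$ with*
$$\|A\tilde x-b\|_\infty\le Cm^7(\eta^{-1/2}+\delta)\,\|x\|_\infty .$$

## 5. Analysis of inexact coarse solvers

We count arithmetic operations on real numbers, and charge $O(1)$ for each eigenvalue problem (2.2), which has fixed size. Fix $\Theta$ and use multiplicity or deluxe scaling, as in [1]. Then $S$, $M_\Delta$, $R_0$ and $S_\Pi$ can be assembled and applied in $O(N)$ operations.

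An *inexact coarse solver* constructs, in $T_0$ operations, a symmetric operator $P^{-1}$ with $S_\Pi\le P\le\kappa S_\Pi$, and applies it in $T_1$ operations. We define its *cost* as $T_0+\sqrt\kappa\,(T_1+N)$. Nothing is assumed about its structure, so multilevel BDDC and algebraic multigrid are included.

**Theorem 5.1.** *Suppose that, for every fixed $k$, there is an inexact coarse solver of cost $N^{\tau+o(1)}$ for all coefficients of Section 2 with $\eta\le N^k$. Then every nonsingular integer system $Ax=b$ of order $m$, whose entries and condition number are polynomially bounded in $m$, can be solved to any inverse polynomial accuracy in $m^{2\tau+o(1)}$ operations.*

*Proof.* Let the entries of $A$ have $\ell=O(\log m)$ binary digits. Introduce unknowns $x_{j,0},\dots,x_{j,\ell-1}$ with equations $x_{j,l+1}=2x_{j,l}$, and expand the entries in binary. This gives a square system of order $m\ell$ with entries in $\{0,\pm1,\pm2\}$ and a polynomially bounded solution. A residual $\epsilon$ in this system yields an error at most $m^{O(1)}\epsilon$ in the original solution. By Theorem 4.1, it suffices to solve (2.1) with $N=O(m^2\ell^2)$ and with polynomially bounded $\eta$ and $1/\delta$.

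Replace $S_\Pi^{-1}$ by $P^{-1}$ in (2.4). The resulting operator lies between $\kappa^{-1}M_{BDDC}^{-1}$ and $M_{BDDC}^{-1}$, so the preconditioned condition number is at most $32\Theta\kappa$. Conjugate gradients reach accuracy $\delta$ in $O(\sqrt\kappa\log(2/\delta))$ steps, each costing $O(T_1+N)$. ∎

**Remark 5.1.** Let $\omega$ be the exponent of matrix multiplication. Nested dissection attains $\tau=\omega/2$ [21]. Any smaller $\tau$ would give a dense solver with exponent below $\omega$, and none is known. The recent algorithm of Kelner [22] gains only for sparse matrices. Theorem 5.1 gives no obstruction if $\omega=2$.

Multilevel substructuring replaces a patch of subdomains by its response to boundary data. For the patch of Section 4, consider
$$Q_A(b)=\min_\mu\mathcal E_b(\mu)=(f_b,u_h),$$
where $u_h$ is the mortar solution with load $f_b$. This is a quadratic form in the $m$ loads along one side of the patch.

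**Theorem 5.2.** *Let $m$ be even, $\kappa\ge1$ and $\eta\ge C\kappa m^{14}$. Suppose that to each $A\in\{0,1\}^{m\times m}$ is assigned a string of $\ell$ bits, which determines a function $\tilde Q$ with $Q_A\le\tilde Q\le\kappa Q_A$. Then $\ell\ge m^2/4$.*

*Proof.* Consider the $2^{m^2/4}$ matrices
$$A=\begin{pmatrix}I&0\\E&0\end{pmatrix},\qquad E\in\{0,1\}^{(m/2)\times(m/2)}.$$
Let two of them, $A$ and $A'$, differ in column $j$, and put $b=Ae_j$. By (4.6), $Q_A(b)\le Cm^4/\eta$.

If $\|A'x-b\|_\infty=r$, then the first half of $x$ is within $r$ of $e_j$. Hence
$$1=\|(E'-E)e_j\|_\infty\le(1+m/2)\,r .$$
By (4.5), $Q_{A'}(b)\ge cm^{-10}$. Thus $Q_{A'}(b)>\kappa Q_A(b)$, and $A$ and $A'$ must have different strings. ∎

**Remark 5.2.** For conforming elements, the corresponding response is determined, up to a constant factor, by a grounded graph Laplacian on $O(m)$ nodes. Spectral sparsification [23] reduces it to $O(m)$ nonzero entries.

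## 6. Analysis of incomplete factorizations

We now consider coarse preconditioners $P=LL^T$, where $L$ is lower triangular after some ordering of the primal unknowns. The entries of $L$ are arbitrary. We first turn the sparsity of $L$ into a property of the space $\mathcal J$, and then construct a picture without that property.

**Lemma 6.1.** *If the white square at $F$ is floating, then $J_F(\mu)^2\le C\Theta\eta^{-1}|\mu|^2$ for all $\mu\in\Delta_F$, whatever the scaling.*

*Proof.* On both sides of $F$, the space $Z_i$ contains a function of bounded energy that equals $1$ on $F$. Hence $J_F(\cdot)^2\le CS_F^\nu(\cdot)$ for $\nu\in\{\bullet,\circ\}$. By (2.2),
$$J_F(\mu)^2\le C\big(S_F^\bullet(D_F^\circ\mu)+S_F^\circ(D_F^\bullet\mu)\big)\le C\Theta\,(\bar S_F^\bullet:\bar S_F^\circ)(\mu)\le C\Theta\,\bar S_F^\circ(\mu).$$
Extend $\mu$ by a multiple of $\varphi_3$ on another side of the white square, so that the total current is zero. Lemma 2.1 then gives $\bar S_F^\circ(\mu)\le C\eta^{-1}|\mu|^2$. ∎

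Fix a picture, $N$ and $\Theta$. For $w\in\tilde W$ put $J(w)=J(w^\bullet)$ and
$$\|w_F\|_F^2=\eta\operatorname{dist}(w_F^\bullet,M_F^*)^2+|w_F|^2 .$$
We claim that, with constants that may depend on these fixed data but not on $\eta$ or the scaling,
$$\eta\tilde S(w)\asymp\eta\operatorname{dist}(J(w),\mathcal J)^2+\sum_F\|w_F\|_F^2 . \tag{6.1}$$

Indeed, Lemma 2.1 and the injectivity of $B_i^T$ give
$$\eta\tilde S(w)\asymp\eta\sum_i|B_i^Tw_i|_{Z_i}^2+|w|^2 .$$
The terms of floating white squares involve only currents, and those of the other white squares vanish. By Lemma 6.1 we may therefore replace the sum by $|B^Tw^\bullet|_Z^2$. By (4.2), this quadratic form has the same kernel as
$$\operatorname{dist}(J(w),\mathcal J)^2+\sum_F\operatorname{dist}(w_F^\bullet,M_F^*)^2 .$$
Neither form depends on $\eta$, so they are equivalent, and (6.1) follows.

Given an ordering of the cell sides, call a side $F$ *dependent* if $J_F$, as a functional on $\mathcal J$, is a linear combination of the currents of earlier sides. Call it *$k$-long* if it is dependent but is not a combination of at most $k$ earlier currents.

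**Lemma 6.2.** *Suppose that, along a sequence $\eta\to\infty$, there are scalings, primal bases, orderings and factors $L$ for which $\kappa(P^{-1}S_\Pi)$ stays bounded. Suppose also that fewer than $\ell$ columns of each $L$ have more than $k$ nonzeros. Then some ordering of the cell sides has fewer than $\ell$ sides that are $k$-long.*

*Proof.* Scale $P$ so that $P\le S_\Pi\le\kappa P$, with $\kappa$ fixed. Number the primal unknowns $y_1,y_2,\dots$ in reverse elimination order. Then
$$P(y)=\sum_t\Big(L_{tt}y_t+\sum_{r\in V_t}L_{rt}y_r\Big)^2,\qquad V_t\subset\{1,\dots,t-1\},\quad L_{tt}\ne0, \tag{6.2}$$
where $V_t$ is the off-diagonal pattern of column $t$. For $t\ge0$ define
$$h_F(t)=\max\{J_F(w):\ \|w_F\|_F\le1,\ y_r(w)=0\text{ for all unknowns }y_r\text{ on }F\text{ with }r\le t\}.$$
These numbers are bounded and nonincreasing in $t$. Pass to a subsequence along which they all converge, and along which the number of unknowns, their interfaces and the sets $V_t$ are constant.

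Let $t_F$ be the first $t$ with $h_F(t)\to0$. If $M_F^*=\{0\}$, then $t_F=0$, and $J_F$ vanishes on $\mathcal J$. Otherwise $t_F$ exists by Lemma 6.1, and $t_F\ge1$ by Lemma 3.2. In this case $y_{t_F}$ lies on $F$, so the positive numbers $t_F$ are distinct. Order the sides by $t_F$.

Let $F$ be dependent, with $t=t_F\ge1$. It suffices to show that $J_F$ is a combination of the currents of those earlier sides that carry an unknown from $V_t$. If it is not, there is $j\in\mathcal J$ that vanishes on these sides and has $j_F=1$.

We construct $w\in\tilde W$ with $J(w)=j$, one interface $F'$ at a time. If $j_{F'}=0$, take $w_{F'}=0$. Otherwise take $w_{F'}$ with current $j_{F'}$ and with $\|w_{F'}\|_{F'}$ bounded as $\eta\to\infty$. If $t_{F'}\ge t$, require in addition that its primal values with index less than $t$ vanish. This is possible because $h_{F'}(t-1)$ has a positive limit.

By (6.1), $\eta\tilde S(w)$ is bounded. Moreover, $y=y(w)$ vanishes on $V_t$, so $P(y)\ge L_{tt}^2y_t^2$.

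Define $y'$ by $y'_r=0$ for $r<t$ and $y'_t=y_t$. Choose its later entries successively so that the later squares in (6.2) vanish. Then
$$S_\Pi(y')\le\kappa P(y')=\kappa L_{tt}^2y_t^2\le\kappa P(y)\le\kappa\tilde S(w).$$
By (2.3) there is $w'$ with $y(w')=y'$ and with $\eta\tilde S(w')$ bounded. By (6.1), $\operatorname{dist}(J(w'),\mathcal J)\to0$ and all norms $\|w'_{F'}\|_{F'}$ are bounded. Hence $J_{F'}(w')\to0$ whenever $t_{F'}<t$. Since $F$ is dependent, also $J_F(w')\to0$.

Now $w_F-w'_F$ has bounded norm, its primal values with index at most $t$ vanish, and its current tends to $1$. This contradicts $h_F(t)\to0$. ∎

Next we choose the matrix $A$. We use the following standard expanders [24, Theorem 4.4, with degree 8]. There is $\alpha\in(0,1/6]$ such that, for every $m$, there are sets $\Gamma_1,\dots,\Gamma_m\subset\{1,\dots,m\}$ of size at most $8$ with
$$\Big|\bigcup_{i\in I}\Gamma_i\Big|\ge6|I|\qquad\text{whenever }|I|\le\alpha m .$$
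Let $A_0$ have diagonal entries $9$, entries $1$ at the positions $(i,j)$ with $j\in\Gamma_i\setminus\{i\}$, and zeros elsewhere. It is strictly diagonally dominant, hence invertible, and it has at most nine nonzeros per row.

For a set $I$ of rows, let $\partial I$ be the set of columns in which exactly one of these rows is nonzero. Counting nonzeros gives
$$|\partial I|\ge2\cdot6|I|-9|I|=3|I|\qquad\text{whenever }|I|\le\alpha m. \tag{6.3}$$
Put $\zeta=\alpha/80$.

**Lemma 6.3.** *There is $\theta\in(0,\alpha/10]$ with the following property. For large $m$, one can replace at most $\zeta m$ rows of $A_0$ by zero so that every vector $u$ in the row space of the resulting matrix $A$ with $|u|_0\le\theta m$ has the form $u=A_0^Tz$, $|z|_0\le|u|_0/3$.*

*Proof.* Draw $d=\lfloor\zeta m\rfloor$ row indices independently and uniformly, and set these rows to zero. Put $h=\lfloor\theta m\rfloor$, with $\theta$ so small that $h\le\alpha d/2$.

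Fix a set of $h$ columns. The vectors $z$ for which $A_0^Tz$ is supported in this set form a space of dimension $h$. After each draw, restrict this space to the vectors that vanish at the drawn index. As long as it contains a vector with more than $\alpha m$ nonzeros, a draw lowers its dimension with probability at least $\alpha$. By the Chernoff bound, such a vector survives all draws with probability at most
$$\Pr[\operatorname{Bin}(d,\alpha)\le h]\le e^{-\alpha d/8}.$$

There are at most $(e/\theta)^{\theta m}$ column sets. For small $\theta$ and large $m$, some outcome therefore works for all of them. For this outcome, each $u$ in the statement equals $A_0^Tz$ with $|z|_0\le\alpha m$, and (6.3) gives $|u|_0\ge3|z|_0$. ∎

**Lemma 6.4.** *Let $m$ be large and $k=\lfloor\theta m/30\rfloor$. In the picture of this matrix $A$, every ordering of the cell sides has at least $\zeta m$ sides that are $k$-long.*

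*Proof.* By (4.3), the functions in $\Psi$ are arbitrary at free vertices. At a marked vertex $v$ they equal $\phi_v\cdot x$, where $x\in\ker A$. On the boundary we take $\phi_v=0$. In module $(i,j)$ we take $\phi_v$ to be a combination of $e_j$ and an initial segment of row $i$, with $\phi_v=e_j$ at the $x$-ports. Thus $|\phi_v|_0\le10$.

Suppose that fewer than $\zeta m$ sides are $k$-long.

*Step 1: a small set of columns.* Insert the sides, in order, as edges of a multigraph on the vertices of the array. Call a side $F$ *linking* if it joins two different components that both contain marked vertices. Choose marked vertices $a_F,b_F$ in these two components, labeled so that $\psi_{a_F}-\psi_{b_F}$ equals $(d\psi)_F$ plus a combination of earlier currents. Put $\phi_F=\phi_{a_F}-\phi_{b_F}$.

For the linking sides that are not dependent, the functionals $x\mapsto\phi_F\cdot x$ are linearly independent on $\ker A$. So there are at most $\dim\ker A\le\zeta m$ such sides. Let $U_0$ be the union of the supports of $\phi_F$ over all linking sides that are either not dependent or $k$-long. Then $|U_0|\le40\zeta m=\alpha m/2$.

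*Step 2: closure.* Choose a largest set $I^*$ of rows of $A_0$ with $|I^*|\le\alpha m$ and $|\partial I^*\setminus U_0|\le|I^*|$. By (6.3), $|I^*|\le|U_0|/2\le\alpha m/4$. Let $U$ be the union of $U_0$ and the supports of these rows. Then $|U|\le11\alpha m/4<m$.

Let $I$ be nonempty and disjoint from $I^*$, with $|I|\le\alpha m/2$. We have
$$\partial(I\cup I^*)\setminus U_0\subset(\partial I^*\setminus U_0)\cup(\partial I\setminus U),$$
so the maximality of $I^*$ gives $|\partial I\setminus U|>|I|$.

For $\phi\in\mathbb R^m$ define
$$\nu(\phi)=\min\{|z|_0:\ \phi=A_0^Tz\text{ in all coordinates outside }U\}.$$
This function is subadditive and does not increase under scalar multiplication. The support $I$ of a minimizing $z$ avoids $I^*$, and $\phi$ is nonzero on $\partial I\setminus U$. Therefore
$$0<\nu(\phi)\le\alpha m/2\quad\Longrightarrow\quad\nu(\phi)<|\phi|_0. \tag{6.4}$$

*Step 3: induction.* We show that, at every stage, $\nu(\phi_a-\phi_b)\le20$ for all marked vertices $a,b$ in the same component. Only a linking side $F$ creates new pairs. By subadditivity and (6.4), it suffices to prove
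$$\nu(\phi_F)+40\le\alpha m/2. \tag{6.5}$$
If $F$ is not dependent or is $k$-long, then $\nu(\phi_F)=0$.

Otherwise $J_F$ is a combination of at most $k$ earlier currents. Write this identity as $\sum_vc_v\psi_v=0$ on $\Psi$, with at most $k'=2k+2$ nonzero coefficients. The coefficients vanish at free vertices. Before $F$ is inserted, their sum is $1$ over the component of $a_F$, $-1$ over that of $b_F$, and $0$ over every other component.

The vector $u=\sum_vc_v\phi_v$ annihilates $\ker A$, and $|u|_0\le10k'\le\theta m$. Lemma 6.3 gives $\nu(u)\le10k'/3$. In each component with marked vertices choose one of them as representative, using $a_F$ and $b_F$ in their components. If $r(v)$ is the representative of $v$, then
$$\phi_F=u-\sum_vc_v(\phi_v-\phi_{r(v)}).$$
The induction hypothesis yields $\nu(\phi_F)\le10k'/3+20k'\le24k'$. Since $\theta\le\alpha/10$, this proves (6.5) for large $m$.

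At the end the multigraph is connected. Choose $j\notin U$, and compare an $x$-port of column $j$ with a boundary vertex. This gives $0<\nu(e_j)\le20$, which contradicts (6.4). ∎

Take $m=\lfloor(\sqrt N-7)/(2q_0)\rfloor$. Lemmas 6.2 and 6.4 together exclude every sequence $\eta\to\infty$ of factors with bounded condition number and fewer than $\zeta m$ columns of more than $\lfloor\theta m/30\rfloor$ nonzeros. The eigenvalue problem entered only through Lemma 6.1. That lemma holds trivially when all $\Delta_F=\{0\}$, and then $S_\Pi=S$. We have proved the following theorem.

**Theorem 6.1.** *In the setting of Section 2 there is $c>0$ such that, for every sufficiently large $N$, there is a pattern of high triangles with the following property. For all $\Theta,\kappa\ge1$ there is $\eta_0=\eta_0(N,\Theta,\kappa)$ such that, whenever $\eta\ge\eta_0$, every triangular $L$ with*
$$\kappa\big((LL^T)^{-1}S_\Pi\big)\le\kappa$$
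*has at least $c\sqrt N$ columns with at least $c\sqrt N$ nonzeros each. This holds for every scaling, every basis of the primal unknowns on each interface, and every ordering. It also holds with $S$ in place of $S_\Pi$.*

The usual operation count of a Cholesky factorization is the sum of the squared column counts. By Theorem 6.1 it is at least $c^3N^{3/2}$. Exact nested dissection attains $O(N^{3/2})$ [17], so the order is sharp.

**Remark 6.1.** For conforming elements, the stiffness matrix is spectrally equivalent to a grounded graph Laplacian with $O(N)$ edges. A maximum weight spanning tree then gives a factor with at most two nonzeros per column and condition number $O(N^2)$, for every $\eta$ [25]. For the mortar system, Theorem 6.1 excludes any contrast-independent bound for such factors, even one that depends on $N$.

## 7. Conclusions

Leaving the subdomain vertices unconstrained simplifies the adaptive BDDC algorithm of [1], but it also allows a two-valued scalar coefficient to encode a dense linear system. In the worst case, incomplete factorizations that are robust for all contrasts save only a constant factor in the operation count over the exact coarse solve. Any other coarse solver that improves the exponent $\omega/2$ at polynomial contrast would also improve the best known exponent for dense, polynomially conditioned systems.

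The coefficients used here are specially designed, and the results say nothing about the random coefficients tested in [1]. Theorem 6.1 gives no explicit value of $\eta_0$, and it remains open whether polynomial contrast suffices there.
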